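# A SHORT PROOF OF THE COMPARISON THEOREMS FOR PRECONDITIONED GAOR METHODS, WITH TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $H$ be an irreducible $2\times2$ block matrix with $H\le I$ entrywise, and suppose that the GAOR method for $H$ converges, with $0<\omega\le1$ and $0\le\gamma<1$. We give a short proof that every preconditioner $P\ge I$ with $P\ne I$ and $PH\le I$ strictly reduces the spectral radius of the iteration matrix. This yields the main comparison result of Miao, Wang and Wang: as stated for their second preconditioner, and after correcting a reversed parameter inequality for their first. Their comparisons with earlier preconditioners also follow, with the same correction and one further correction concerning strictness. Two exact examples show that the uncorrected statements are false.

**Keywords** GAOR method, preconditioner, comparison theorem, nonnegative matrix, spectral radius.

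**MSC(2010)** 65F10, 65F50.

## 1. Introduction

Weighted linear least squares problems lead to nonsingular systems

$$Hy=f,\qquad H=\begin{bmatrix}I_p-B&U\\ L&I_q-C\end{bmatrix},\qquad p+q=n, \tag{1.1}$$

where $B=(b_{ij})$, $C=(c_{ij})$ and $L=(l_{ij})$. For any matrix $A$ partitioned in this way, with lower left block $A_{21}$, put

$$E_A=\begin{bmatrix}0&0\\-A_{21}&0\end{bmatrix}.$$

Applied to $A$, the generalized AOR (GAOR) method of Yuan and Jin [11] has the iteration matrix

$$T(A)=I-\omega(I-\gamma E_A)^{-1}A=I-\omega(I+\gamma E_A)A, \tag{1.2}$$

where we used $E_A^2=0$. We write $r(A)$ for the spectral radius of $T(A)$. A left preconditioner $P$ accelerates a convergent method when $r(PH)<r(H)$. As in [5], our standing assumptions are

$$H\text{ is irreducible},\qquad H\le I,\qquad 0<\omega\le1,\qquad 0\le\gamma<1. \tag{1.3}$$

Matrix inequalities are entrywise, so $H\le I$ means exactly that $B,C\ge0$ and $L,U\le0$.

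Building on [3, 12, 13], Miao, Wang and Wang [5] introduced two preconditioners $\widehat P_1$ and $\widehat P_2$. Their main result [5, Theorems 4.1 and 4.2] says that both accelerate a convergent GAOR method. Four further theorems compare them with earlier preconditioners. The proofs expand an eigenvector residual through a chain of block matrix identities, and rely on the assertion that both iteration matrices are nonnegative and irreducible.

We replace those computations by the one-line estimate (4.1). It does not use the block form of $P$, and the preconditioned iteration matrix need not be irreducible.

Two corrections to the statements in [5] are needed.

- The condition $0<\theta<1-b_{11}$ on a parameter of $\widehat P_1$ points the wrong way. Theorems 4.1, 4.3 and 4.5 of [5] admit such $\theta$ and are false as printed. We prove them for $\theta>1-b_{11}$. We also prove the first of them for all positive parameters with $T(\widehat P_1H)\ge0$, and hence in every case where the original argument is valid.
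- The strict inequality in [5, Theorem 4.4] can fail. We prove the weak inequality, and the strict one when $B$ and $C$ have positive diagonals.

The argument uses known ideas. Comparing two splittings through the inverses of their leading matrices is due to Woźnicki, see [10]; related results are in [1, 2, 4]. Lemma 2.1 is a variant of this principle, and we prove it in full. For the point AOR method, whose splitting differs from (1.2), general nonnegative preconditioners were studied by Wang and Song [9], Salkuyeh, Hasani and Beik [6], and Song [7]. In particular, [7, Lemma 2.11] pairs a left and a right eigenvector, and the term $(1-\gamma)Q$ of (4.1) occurs in the expansions of [7, Section 3.1]. A bound like that of Lemma 2.2 appears in the proof of [6, Theorem 2.4].

## 2. Preliminaries

Let $\rho(X)$ denote the spectral radius of $X$. We use the textbook fact that a square matrix $X\ge0$ has nonnegative left and right eigenvectors for $\rho(X)$ [8, Theorem 2.20].

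If $X\ge0$ is irreducible, every nonnegative eigenvector is positive. Indeed, $Xv=\alpha v$, $v_i=0$ and $x_{ij}>0$ force $v_j=0$, so one zero entry would spread to all of $v$. The same applies to left eigenvectors.

**Lemma 2.1.** *Let $A,R,\widehat R\in\mathbb R^{n\times n}$ with $I\le R\le\widehat R$ and $\widehat R\ne R$. Suppose that $I-RA$ and $I-AR$ are nonnegative and irreducible, and that $I-\widehat RA\ge0$. Then*

$$\rho(I-\widehat RA)<\rho(I-RA),\quad\text{if }\rho(I-RA)<1.$$

**Proof.** Put $\lambda=\rho(I-RA)$ and $\mu=\rho(I-\widehat RA)$. As $AR$ and $RA$ have the same eigenvalues, there are vectors $y>0$ and $z\ge0$, $z\ne0$, with $ARy=(1-\lambda)y$ and $z^T\widehat RA=(1-\mu)z^T$. Hence

$$(1-\mu)\,z^TRy=z^T\widehat RARy=(1-\lambda)\,z^T\widehat Ry.$$

The nonnegative row $z^T(\widehat R-R)$ is not zero. Otherwise $z^T(I-RA)=\mu z^T$, which gives $z>0$ and then $\widehat R=R$. Thus $z^T\widehat Ry>z^TRy>0$, and $\lambda<1$ implies $\mu<\lambda$. □

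**Lemma 2.2.** *Let $A\le I$, $0<\omega\le1$, $0\le\gamma<1$ and $R=I+\gamma E_A$. Then $T(A)=I-\omega RA$ and $I-\omega AR$ are both at least $\omega(1-\gamma)(I-A)$. In particular, they are nonnegative, and they are irreducible if $A$ is.*

**Proof.** Since $A\le I$ and $0\le E_A\le I-A$, both $E_AA$ and $AE_A$ are at most $I-A$. So $RA$ and $AR$ are at most $I-(1-\gamma)(I-A)$. Multiply by $\omega$ and subtract from $I$. □

## 3. Preconditioned GAOR methods

The preconditioners compared in [5] have the form

$$P(S,K,V)=\begin{bmatrix}I_p+S&0\\K&I_q+V\end{bmatrix}.$$

Given positive parameters $\beta_i$, $\tau_j$ and $\theta$, define

$$\begin{aligned}
(S_1)_{i+1,i}&=\beta_{i+1}b_{i+1,i},&\quad (K_1)_{q1}&=-l_{q1}/\theta,&\quad (V_1)_{j+1,j}&=\tau_{j+1}c_{j+1,j},\\
(S_2)_{i,i+1}&=b_{i,i+1},& (K_2)_{kk}&=-l_{kk},& (V_2)_{j,j+1}&=c_{j,j+1},
\end{aligned}$$

for $i<p$, $j<q$ and $k\le\min(p,q)$. All other entries are zero. For $m=1,2$, put

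$$\widehat P_m=P(S_m,K_m,V_m),\qquad \widetilde P_m=P(S_m,0,V_m),$$

and let $\overline P_1=P(S_1,K_1,0)$ and $\overline P_2=P(0,K_2,0)$. As recorded in [5], $\widetilde P_1$ comes from Zhao *et al.* [12], $\overline P_1$ and $\widetilde P_2$ from Huang *et al.* [3], and $\overline P_2$ from Zhou *et al.* [13].

Under (1.3), each of these matrices is $P=I+Q$ with $Q\ge0$. Write $J=I-H\ge0$. The off-diagonal entries of $H$ are nonpositive, so

$$(I-PH)_{ij}\ge J_{ij}-Q_{ij}(1-J_{jj}). \tag{3.1}$$

For $\widehat P_2,\widetilde P_2,\overline P_2$ we have $Q\le J$, and (3.1) gives $PH\le I$.

For $\widehat P_1,\widetilde P_1,\overline P_1$, consider the conditions

$$\beta_{i+1}(1-b_{ii})<1\ \ (i<p),\qquad \tau_{j+1}(1-c_{jj})<1\ \ (j<q),\qquad \theta>1-b_{11}. \tag{3.2}$$

They make the right side of (3.1) a positive multiple of $J_{ij}$. Hence $PH\le I$ and $PH$ is irreducible. The conditions on $\beta_i$ and $\tau_j$ are those of [5], and the condition on $\theta$ is the corrected one.

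## 4. Comparison results

We begin by comparing a preconditioned method with the original one.

**Theorem 4.1.** *Assume (1.3), and let $P=I+Q$ with $Q\ge0$, $Q\ne0$ and $PH\le I$. Then*

$$r(PH)<r(H),\quad\text{if }r(H)<1.$$

*The hypothesis $PH\le I$ may be replaced by its two consequences $T(PH)\ge0$ and $E_{PH}Q\ge0$.*

**Proof.** Put $R=I+\gamma E_H$ and $\widehat R=(I+\gamma E_{PH})P$, so that $T(H)=I-\omega RH$ and $T(PH)=I-\omega\widehat RH$. From $PH=H+QH\le H+Q$ we get $E_{PH}\ge E_H-Q$. Therefore

$$\widehat R-R=Q+\gamma(E_{PH}-E_H)+\gamma E_{PH}Q\ \ge\ (1-\gamma)Q. \tag{4.1}$$

Thus $I\le R\le\widehat R$ and $\widehat R\ne R$. By Lemma 2.2, the remaining hypotheses of Lemma 2.1 hold with $A=\omega H$. □

The main result [5, Theorems 4.1 and 4.2], with $\theta$ corrected, is a special case. There all three of $S_m,K_m,V_m$ are required to be nonzero; one is enough.

**Theorem 4.2.** *Assume (1.3) and $r(H)<1$.*

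(a) *If $\widehat P_1\ne I$ and (3.2) holds, then $r(\widehat P_1H)<r(H)$. More generally, (3.2) may be replaced by $T(\widehat P_1H)\ge0$.*

(b) *If $\widehat P_2\ne I$, then $r(\widehat P_2H)<r(H)$.*

**Proof.** Part (b) and the first assertion of (a) follow from Theorem 4.1, since $PH\le I$ by Section 3.

For the second assertion of (a), we check that $E_{PH}Q\ge0$ for $P=\widehat P_1$. Its only possibly nonzero block is $XS_1$, where $X=-(I_q+V_1)L-K_1+K_1B\ge-K_1$. The first row of $S_1$ vanishes, so $XS_1\ge-K_1S_1=0$. □

This completes the proof of the main result. We turn to the comparisons with earlier preconditioners, starting with the corrected [5, Theorems 4.3 and 4.5].

**Theorem 4.3.** *Assume (1.3) and (3.2), and let $P\in\{\widetilde P_1,\overline P_1\}$ with $P\ne\widehat P_1$. Then*

$$r(\widehat P_1H)<r(PH),\quad\text{if }r(PH)<1.$$

**Proof.** We have $K_1S_1=0$, and $V_1K_1=0$ because the last column of $V_1$ vanishes. Hence

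$$\widehat P_1=P(0,K_1,0)\,\widetilde P_1=P(0,0,V_1)\,\overline P_1.$$

By Section 3, $PH$ satisfies (1.3) and $\widehat P_1H\le I$. Apply Theorem 4.1 to the matrix $PH$, with the preconditioner $P(0,K_1,0)$ or $P(0,0,V_1)$, respectively. □

The last two statements, [5, Theorems 4.4 and 4.6], compare $\widehat P_2$ with $P=\widetilde P_2$ and $P=\overline P_2$, respectively. The latter assumes $b_{22}\ge1$, and so does the former when $p\ge3$. The nonnegative matrix $T(PH)$ then has a diagonal entry at least $1-\omega+\omega b_{22}\ge1$. So $r(PH)\ge1$, and these cases hold vacuously. In the remaining case $p=2$, [5, Theorem 4.4] fails by Example 5.2.

The authors of [5] observed numerically that the conditions $b_{ii}=1$ and $b_{ii}\ge1$ seem unnecessary. The following version omits them.

**Theorem 4.4.** *Assume (1.3), and let $P\in\{\widetilde P_2,\overline P_2\}$ with $r(PH)<1$. Then $r(\widehat P_2H)\le r(PH)$. The inequality is strict if $P\ne\widehat P_2$ and the diagonal entries of $B$ and $C$ are positive.*

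**Proof.** Replacing $H$ by $H-\varepsilon I$ does not change the preconditioners. By continuity, it suffices to prove the strict assertion.

Call $A$ *admissible* if $N=I-A$ is irreducible and $N\ge\delta I$ for some $\delta\in(0,1]$. Thus $H$ is admissible. If $A$ is admissible and $0\le G\le N$, then $N-G+GN$ and $N-G+NG$ are at least $\delta N$. Consequently,

$$(I+G)A\ \text{ and }\ A(I+G)\ \text{ are admissible.} \tag{4.2}$$

*Case $P=\widetilde P_2$.* Put $D=P(S_2,0,0)$. As $D$ is block diagonal and invertible, (1.2) gives $T(D^{-1}XD)=D^{-1}T(X)D$ for every $X$. We may therefore compare

$$H'=D^{-1}\widetilde P_2HD=P(0,0,V_2)HD\quad\text{and}\quad H''=D^{-1}\widehat P_2HD=P(0,K_2,V_2)HD.$$

Both are admissible by two uses of (4.2), since the left factors leave the block $I_p-B$ unchanged and $S_2\le B$. As $H''=P(0,K_2,0)H'$, Theorem 4.1 gives $r(H'')<r(H')$.

*Case $P=\overline P_2$.* Put $A=(I+\gamma E_H)H$ and $M=(1-\gamma)I_p+\gamma B\ge0$. By Lemma 2.2 with $\omega=1$, $A$ is admissible. The lower left block of $I-A$ is $-LM$, and that of $\widehat P_2H$ is $\widehat L=(I_q+V_2)L+K_2(I_p-B)\le0$. Multiplying out (1.2), as in the proof of [5, Theorem 4.1], gives

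$$T(\overline P_2H)=I-\omega(I+G)A,\qquad T(\widehat P_2H)=I-\omega(I+\widehat G)A,$$

where

$$G=\begin{bmatrix}0&0\\K_2M&0\end{bmatrix},\qquad \widehat G=\begin{bmatrix}S_2&0\\K_2M-\gamma\widehat LS_2&V_2\end{bmatrix}.$$

Here $0\le G\le I-A$ because $K_2\le-L$. Also $\widehat G\ge G$, $\widehat G\ne G$ and $T(\widehat P_2H)\ge0$. By (4.2) and $0<\omega\le1$, Lemma 2.1 applies to $\omega A$, $I+G$ and $I+\widehat G$. □

## 5. Numerical examples

Both examples are exact. We take $p=q=2$, $\omega=1$ and $\gamma=0$, so that $T(PH)=I-PH$.

**Example 5.1.** Let

$$H=I-\frac13\begin{bmatrix}0&0&0&3\\2&0&0&0\\0&2&0&0\\2&0&2&0\end{bmatrix},\qquad \theta=\frac13.$$

Then $H$ is nonsingular and satisfies (1.3), with $b_{21}>0$, $c_{21}>0$, $l_{21}<0$ and $0<\theta<1-b_{11}$. Table 1 gives the spectra for $\beta_2=\tau_2=1$.

**Table 1.** Characteristic polynomials and spectral radii in Example 5.1

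| $P$ | $\det(tI-T(PH))$ | $r(PH)$ |
|---|---|---|
| $I$ | $t^4-\frac23t^2-\frac8{27}$ | less than $1$, since $\frac23+\frac8{27}<1$ |
| $\widetilde P_1$ | $t^2\left(t^2-\frac{26}{27}\right)$ | $\sqrt{26/27}$ |
| $\overline P_1$ | $t\left(t-\frac23\right)^3$ | $2/3$ |
| $\widehat P_1$ | $t^2\left(t^2-2t+\frac{28}{27}\right)$ | $\sqrt{28/27}$ |

The first three methods converge and the fourth diverges. By continuity, this persists for $\beta_2=\tau_2$ slightly below $1$, where all the printed hypotheses of [5, Theorems 4.1, 4.3 and 4.5] hold. Those three statements are therefore false as printed.

**Example 5.2.** The matrix

$$H=I-\frac12\begin{bmatrix}0&1&0&0\\0&0&1&0\\1&0&0&1\\0&1&0&0\end{bmatrix}$$

satisfies the hypotheses of [5, Theorems 4.2 and 4.4], and

$$T(\widetilde P_2H)=\frac14\begin{bmatrix}0&0&1&0\\0&0&2&0\\2&1&0&0\\0&2&0&0\end{bmatrix},\qquad T(\widehat P_2H)=\frac14\begin{bmatrix}0&0&1&0\\0&0&2&0\\0&2&0&0\\0&0&1&0\end{bmatrix}.$$

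Both have characteristic polynomial $t^2(t^2-\frac14)$. Hence $r(\widehat P_2H)=r(\widetilde P_2H)=\frac12$, contrary to [5, Theorem 4.4].

Moreover, $T(\widehat P_2H)$ is reducible. So [5, Theorem 4.2], which is stated there without proof, needs an argument that avoids irreducibility of this matrix, as ours does.

## 6. Conclusions

Under (1.3), every preconditioner $P\ge I$ with $P\ne I$ and $PH\le I$ strictly accelerates a convergent GAOR method. The whole proof consists of Lemmas 2.1 and 2.2 and the estimate (4.1). Together with the reductions in Section 4, this gives all six comparison theorems of [5], subject to the corrected range of $\theta$ and the corrected strictness assertion in [5, Theorem 4.4].
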